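# Structure Learning for Continuous Time Bayesian Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) is rarely observed in full. We consider the case when even its nodes are unknown. The data are noisy readings of sensors, each responding in an unknown way to a few unknown nodes.

We prove that the readings determine every ancestor of the sensors: the nodes, their state spaces, the arrows between them and all intensities. The graph is arbitrary. We need one explicit condition on each node and sensor, which holds for almost all parameters, and a sampling step without aliasing. In particular, one sensor determines a whole strongly connected network. As a consequence, the penalized maximum likelihood estimator for incomplete data is consistent even if most nodes are never observed.

For bounded in-degree we recover everything within distance $r$ of $p$ sensors from one trajectory of length $\exp(C^r)\log(2p)$. The algorithm is nearly quadratic in $p$, and it needs no mixing assumption and no bound on the size of the network. Both the logarithm and the double exponential are necessary.

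**Keywords and phrases:** continuous time Bayesian networks, structure learning, hidden nodes, incomplete data, identifiability, penalized maximum likelihood, method of moments, minimax lower bound.

# 1 Introduction

## 1.1 Motivation

In a CTBN (Nodelman et al., 2002) each variable jumps with intensities that depend on its parents in a directed graph. The graph is often the main object of interest, for instance in gene regulation. However, an experiment measures only some of the variables, and a hidden common parent can make two measured variables appear connected. One would like to find the hidden variables and the arrows between them.

Shpak (2022) studies structure learning for log-linear CTBNs by LASSO-penalized likelihood. For complete data she proves consistency, with an observation time that depends on the stationary distribution and the spectral gap. For incomplete data she proves that a stochastic proximal gradient algorithm approaches the stationary points of the objective. This leaves open whether incomplete data determine the graph, whether the estimator finds it, and how long one has to observe. We answer these questions, allowing nodes that are never observed.

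## 1.2 Graphical models with hidden nodes

Nodelman et al. (2005) and Linzner et al. (2019) give algorithms for learning CTBNs from incomplete data, without recovery guarantees. Bresler et al. (2018) and Gaitonde et al. (2025) learn Ising models from a trajectory of logarithmic length without mixing assumptions, but they observe every node.

With hidden nodes, local independences determine only an equivalence class of graphs on the observed nodes (Mogensen and Hansen, 2020). An unstructured aggregated Markov process determines its generator at best up to a similarity (Kienker, 1989). Recovery of the hidden nodes themselves has required restrictions on the graph. Anandkumar and Valluvan (2013) treat locally tree-like static models, and Jin and Huang (2025) treat Hawkes processes whose latent components have suitable observed surrogates.

There is also work on learning a quantum system through a local probe (Burgarth and Maruyama, 2009; Chen et al., 2025; Liu et al., 2026). For example, Chen et al. identify generic translation- and rotation-invariant Hamiltonians by controlling one site. We know of no earlier theorem that recovers the hidden part of a CTBN with an arbitrary graph.

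Our method starts from the product of the intensities of a jump and of the reverse jump. Bruno et al. (2005) use the corresponding matrix product in a canonical form for ion channel models. Gaitonde et al. (2025) use short cycles of flips to test for an edge between observed spins. We show that in a CTBN such products give exact access to the individual parents of a node, and that the construction can then be repeated at those parents.

## 1.3 Overview of the paper and its contributions

Section 2 introduces the model. Section 3 contains the method, the main results and the proofs of the positive statements. Section 4 proves the lower bound. The contributions are as follows:

- identifiability of all ancestors of the sensors, with no restriction on the graph and no knowledge of the number of nodes (Theorem 3.1);
- consistency of the penalized likelihood estimator in the presence of hidden nodes (Theorem 3.2);
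- an efficient estimator whose observation time is logarithmic in the number of sensors (Theorem 3.3 and Corollary 3.4);
- a lower bound of the same form, valid already for binary nodes (Theorem 3.5).

# 2 Preliminaries

## 2.1 Notation

Let $\mathcal V$ be a set of $d$ nodes. Each node $w$ has a finite state space $\mathcal X_w$ with at least two elements and a parent set $\mathrm{pa}(w)\subseteq\mathcal V\setminus\{w\}$. Cycles are allowed. We write $\mathcal X_U=\prod_{w\in U}\mathcal X_w$ and $\mathcal X=\mathcal X_{\mathcal V}$.

When its parents are in the configuration $c$, the node $w$ jumps from $s$ to $s'\ne s$ with intensity $Q_w(c;s,s')>0$. Thus the process $X$ has the generator
$$
Qf(x)=\sum_{w}\sum_{s'\neq x_w}Q_w(x_{\mathrm{pa}(w)};x_w,s')\,[f(x^{w,s'})-f(x)],
$$
where $x^{w,s'}$ is $x$ with the coordinate $w$ set to $s'$. We put $P_t=e^{tQ}$. The initial distribution is arbitrary and unknown.

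There is a known set $\mathcal O$ of $p$ *sensors*. A sensor $o$ has an unknown parent set $\mathrm{pa}(o)\subseteq\mathcal V$ and an unknown *response* $\kappa_o:\mathcal X_{\mathrm{pa}(o)}\to[0,1]$. At the times $t=h,2h,\dots$ we record a vector $Y(t)\in[0,1]^{\mathcal O}$. Given $X$, these vectors are independent, the law of $Y(t)$ depends only on $X(t)$, and
$$
\mathbb E[Y_o(t)\mid X]=\kappa_o(X_{\mathrm{pa}(o)}(t)).
$$
Nothing else is assumed about the noise. An observed node corresponds to a sensor with one parent.

The *depth* of a node is the length of a shortest directed path from it to a sensor. The nodes of finite depth evolve autonomously, so the readings say nothing about the dynamics of the other nodes.

Two networks with the same sensors are *isomorphic* if a relabelling of the nodes and of their states carries the parent sets, intensities and responses of one to those of the other.

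## 2.2 Separated networks

For a node $w$ we define
$$
\kappa_w(c)=\prod_{s\ne s'}Q_w(c;s,s'),\qquad c\in\mathcal X_{\mathrm{pa}(w)},
$$
where the product is over ordered pairs. For a binary node this is $Q_w(c;0,1)\,Q_w(c;1,0)$.

**Definition 2.1.** A node or sensor $v$ is *separated* if $\kappa_v$ is injective. It is *$\gamma$-separated* if $|\kappa_v(c)-\kappa_v(c')|\ge\gamma$ for all $c\neq c'$. A network is separated if all its nodes and sensors are.

For every graph and all state spaces, separation fails only on finitely many algebraic hypersurfaces in the parameter space. Consider also the binary log-linear model of Shpak (2022),
$$
\log Q_w(c;s,s')=\beta^w_{s,s'}(1)+\sum_{u\neq w}\beta^w_{s,s'}(u)\,c_u ,\tag{2.1}
$$
where $\beta^w_{s,s'}(1)$ is an intercept and arrows correspond to nonzero coefficients. Here $w$ is separated exactly when the numbers $\beta^w_{0,1}(u)+\beta^w_{1,0}(u)$, $u\in\mathrm{pa}(w)$, have distinct subset sums. This again holds for almost all parameters with a given graph.

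Without separation, even a strong arrow can be invisible.

**Example 2.2.** Consider a chain of binary nodes. The first node flips with intensity 3. Every other node flips with intensity 1 when it agrees with its parent and 9 otherwise, so its $\kappa_w$ is constant. This is the model M1 of Shpak (2022), with the first intensity changed from 5 to 3.

Take first a chain of two nodes. Let $\Gamma(s,\cdot)$ be the law under which the child is in the state $s$ and the parent agrees with it with probability $3/4$. Direct multiplication gives $\Gamma Q=\bar Q\Gamma$, where $\bar Q$ is the generator of a single node flipping with intensity 3. Hence the stationary child is a Markov process with generator $\bar Q$ (Rogers and Pitman, 1981). By induction the same holds for every node of a longer chain. The stationary trajectory of the last node therefore has the same law for all lengths of the chain.

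For the quantitative results we fix integers $k,r\ge1$, $m\ge2$ and a number $\gamma\in(0,1/2]$.

**Definition 2.3.** The class $\mathcal C(k,m,\gamma,r)$ consists of the networks, of any size, in which

- all nodes and sensors have at most $k$ parents;
- all nodes have at most $m$ states, and all intensities lie in $[\gamma,1]$;
- the sensors and the nodes of depth at most $r$ are $\gamma$-separated.

The *$r$-view* of a network consists of the nodes of depth at most $r+1$ with their state spaces, the parent sets and responses of the sensors, and the parent sets and intensities of the nodes of depth at most $r$. If all depths are at most $r$, this is the whole network.

An estimate of the $r$-view is *$\eta$-accurate* if, after relabelling, its nodes, states and parent sets are exactly right and its intensities and responses have errors at most $\eta$.

By $C$ we denote constants that depend only on $k$ and $m$ and may change from line to line.

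# 3 Structure learning for CTBNs with hidden nodes

## 3.1 The proposed method

Consider real polynomials in noncommuting letters $\mathsf q$ and $\mathsf y_o$, $o\in\mathcal O$. We call their monomials *words*. The norm $|R|$ is the sum of the absolute values of the coefficients of $R$. It is submultiplicative.

Let $[R]$ be the operator on $\mathbb R^{\mathcal X}$ obtained by substituting $Q$ for $\mathsf q$ and multiplication by $\kappa_o$ for $\mathsf y_o$. For a probability measure $\mu$ on $\mathcal X$ put
$$
\Lambda_\mu(R)=\mu([R]\mathbf 1).
$$
These numbers are combinations of time derivatives of moments of the readings, so they can be estimated.

We call $R$ a *probe* for a function $f$ if $[R]$ is multiplication by $f$. The method starts with the probes $\mathsf y_o$ and constructs probes for the indicators of states of deeper and deeper nodes.

### Reconstruction from a linear functional $\Lambda$

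Put
$$
D=m^k,\qquad \zeta=\gamma e^{-m},\qquad \Delta=\zeta^{kD}\gamma^{D^2}.
$$
Note that $\Delta\le\gamma\zeta^{k+1}$. The basic operation is the *expansion* of a sensor or node $v$. Its input is a polynomial $R$, intended as a probe for $\kappa_v$. If $v$ is a node, the input also contains polynomials $I_{v,s}$, intended as probes for $\mathbb I(x_v=s)$.

1. Put $\alpha_j=\Lambda(R^j)$ and $H_i=(\alpha_{a+b})_{0\le a,b<i}$. Let $n$ be the largest $i\le D$ with $\det H_i>\Delta/2$. Solve $H_na=-(\alpha_n,\dots,\alpha_{2n-1})^\top$ and find the roots $z_1<\dots<z_n$ of $\chi(z)=z^n+\sum_{j<n}a_jz^j$.

2. Put $E_i=\prod_{j\ne i}(R-z_j)/(z_i-z_j)$.

3. Join $i<j$ by an edge if $\Lambda(E_i\,\mathsf q\,E_j)>\Delta/2$. List the distinct sets $\{l:\mathrm{dist}(l,i)<\mathrm{dist}(l,j)\}$ over all ordered adjacent pairs $(i,j)$. Group them by the relation "equal or disjoint". Each group is declared to be a parent $u$ of $v$, and its members $S_{u,s}$ are the states of $u$. Put $I_{u,s}=\sum_{i\in S_{u,s}}E_i$. The sets containing $i$ define a parent configuration $c_i$.

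4. If $v$ is a sensor, report $\kappa_v(c_i)=z_i$. If $v$ is a node, report
$$
Q_v(c_i;s,s')=\frac{\Lambda(E_iI_{v,s}\,\mathsf q\,I_{v,s'})}{\Lambda(E_iI_{v,s})}.
$$

5. For each parent $u$ and each of its states $s$, choose a closed walk $s=s_0,s_1,\dots,s_e=s$ that uses every ordered pair of distinct states once. Such an Euler circuit exists in the complete directed graph. Put
$$
R_u=\sum_s I_{u,s_0}\,\mathsf q\,I_{u,s_1}\,\mathsf q\cdots\mathsf q\,I_{u,s_e}.\tag{3.1}
$$

In round 0 we expand each sensor $o$ with $R=\mathsf y_o$. In rounds $1,\dots,r$ we expand every parent $u$ produced in the previous round, with the input $R_u$ and $(I_{u,s})_s$.

A node may be produced several times, so we finish by *merging*. Two states with polynomials $I,I'$ are identified if $\Lambda((I-I')^2)\le\Delta/2$, and two nodes are identified if they share a state. For each node we keep the first report, if there is one. All choices follow a fixed rule. The procedure stops with failure if a step cannot be carried out or violates the bounds $k$ and $m$.

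### Estimation of the functional

For an integer $N\ge1$ put
$$
\varphi(z)=-\sum_{j=1}^N\frac{(1-z)^j}{j},\qquad \rho(z)=1-(1-z)^N .\tag{3.2}
$$
For a word $W$ of length $\ell$, let $[W]_h$ be obtained by substituting $h^{-1}\varphi(P_h)$ for $\mathsf q$ and $\kappa_o\,\rho(P_h)$ for $\mathsf y_o$. Since $\rho(0)=0$, the function $[W]_h\mathbf 1$ is a known linear combination of terms
$$
P_{j_0h}\,\kappa_{o_1}P_{j_1h}\,\kappa_{o_2}\cdots\kappa_{o_b}P_{j_bh}\mathbf 1,\qquad j_0\ge0,\quad j_1,\dots,j_b\ge1 .
$$
Replace each term by the product $Y_{o_1}(t+j_0h)\,Y_{o_2}(t+(j_0+j_1)h)\cdots$ and call the resulting statistic $\Xi_W(t)$. It uses only readings in $[t,t+N\ell h]$.

The readings in each product are taken at distinct times. Hence, if $\mathcal F_s$ is generated by $X$ and $Y$ up to a time $s<t$, then
$$
\mathbb E[\Xi_W(t)\mid\mathcal F_s]=\big(P_{t-s}[W]_h\mathbf 1\big)(X(s)).\tag{3.3}
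$$
For $h\le1$ we also have $|\Xi_W(t)|\le(2^{N+1}/h)^\ell$.

Let $t_*$ be the smallest multiple of $h$ with $t_*\ge1$, and let $s_i=2it_*$. Given readings on $[0,T]$ with $h\le1$, we put $n_T=\lfloor T/4\rfloor$ and
$$
\hat\Lambda(W)=\frac1{n_T}\sum_{i=0}^{n_T-1}\Xi_W(s_i+t_*).
$$
The estimator is the output of the reconstruction applied to $\hat\Lambda$. The value of $N$ and a preliminary thinning of the grid are specified in the proof of Theorem 3.3.

## 3.2 Main results

**Theorem 3.1.** *Consider two separated networks with the same sensors, in which all nodes have finite depth. Their sizes, state spaces, noise laws and initial distributions may differ. Let $Q,Q'$ be their generators, and suppose that no two eigenvalues of $Q\oplus Q'$ differ by a nonzero integer multiple of $2\pi i/h$. If the readings have the same law in both networks, then the networks are isomorphic.*

The eigenvalue condition excludes aliasing. For any pair of networks it holds for all $h$ outside a locally finite set. By Gershgorin's theorem it holds whenever $h\max_x|Q(x,x)|<\pi$ in both networks.

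Thus, among separated networks, a node can be recovered exactly when it has a directed path to a sensor. A sensor on any one node suffices for a strongly connected graph, and a sensor on the last node suffices for a chain.

Separation plays the role that faithfulness plays in static networks, and it is required of both networks. For example, a node flipping with intensity 2 looks like the parity of two independent nodes flipping with intensity 1. In the model (2.1) with known $d$, the condition on the competitor can be dropped. This is what likelihood methods need.

**Theorem 3.2.** *Consider the model (2.1) with $d$ nodes and parameters in a compact set $\mathcal K$, and assume that $h\max_x|Q(x,x)|<\pi$ on $\mathcal K$. Each sensor reads one known node. The law of $Y(t)$ given the states of these nodes is known, and it is strictly positive on a fixed finite set. Suppose that the true network $\beta\in\mathcal K$ is separated and that all its nodes have finite depth. Then:*

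*(a) Every $\theta\in\mathcal K$ with the same stationary law of the readings defines a network isomorphic to the true one.*

*(b) Let $0\le\lambda_n=o(n)$, and let $\hat\beta_n$ minimize*
$$
-\log p_\theta\big(Y(h),\dots,Y(nh)\big)+\lambda_n\|\theta\|_1
$$
*over $\mathcal K$. Almost surely, the distance from $\hat\beta_n$ to the finite set of relabellings of $\beta$ tends to zero. Thresholding $\hat\beta_n$ at any fixed level in $(0,\beta_{\min})$ therefore gives the true graph, up to relabelling, for all large $n$.*

Here $\beta_{\min}$ is the smallest absolute value of a nonzero coefficient other than an intercept.

The next result is not asymptotic. It applies to general intensities and unknown sensors.

**Theorem 3.3.** *There is $C=C(k,m)$ with the following property. Let $\eta,\varepsilon\in(0,1/2]$ and*
$$
M=\Big(\gamma^{-1}e^{\sqrt{\log(1/\eta)}}\Big)^{C^r}.
$$
*Suppose that the network belongs to $\mathcal C(k,m,\gamma,r)$ and that*
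$$
h\le \frac1M,\qquad T\ge \frac{M}{\eta^{2}}\log\frac{2p}{\varepsilon}.
$$
*Then, with probability at least $1-\varepsilon$, the estimator of Section 3.1 is an $\eta$-accurate estimate of the $r$-view. It is computed from the readings and $k,m,\gamma,r,\eta$ in at most $Mp^2T$ arithmetic operations.*

For the graph alone take $\eta=1/2$. For fixed $k,m,\gamma,r,\varepsilon$, a constant sampling step, observation time $O(\log 2p)$ and $O(p^2\log 2p)$ operations then suffice. The bound does not involve $d$, the out-degrees, the stationary distribution or the spectral gap. The parameters are estimated at the rate $T^{-1/2+o(1)}$, with a step that shrinks more slowly than any power of $T$.

Since $M$ is polynomial in $1/\gamma$, randomly perturbed networks need no separation assumption.

**Corollary 3.4.** *Fix $k,m,r$. Take any graph in which nodes and sensors have at most $k$ parents, and nodes have at most $m$ states and depth at most $r$. Let the intensities and the values of the responses be independent random variables in $[a,1]$, with densities at most $1/a$. Then, with probability at least $1-2\varepsilon$, the whole network is estimated $\eta$-accurately, with $T$, $1/h$ and the number of operations polynomial in $d,p,1/a,1/\eta,1/\varepsilon$.*

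Finally, the observation time in Theorem 3.3 has the right form.

**Theorem 3.5.** *There is an absolute constant $\gamma_0>0$ such that the following holds for all $r\ge5$, $p\ge1$ and $\varepsilon\in(0,1/2]$. Suppose that a procedure finds the graph, up to relabelling, with probability at least $1-\varepsilon$, for every initial distribution and every network in $\mathcal C(3,2,\gamma_0,r)$ with $p$ sensors and all depths at most $r$. Then its observation time satisfies*
$$
T\ge\frac14\exp\Big(\frac14\Big(\frac32\Big)^{r-2}\Big)\log\frac{p}{8\varepsilon}.
$$
*This remains true if every sensor records one node continuously and without noise.*

For fixed $k\ge3$, $m\ge2$, $\gamma\le\gamma_0$ and for $\varepsilon\le1/16$, the minimax observation time is therefore $\exp(e^{\Theta(r)})\log(p/\varepsilon)$ as $r$ grows, uniformly in $p$ and $\varepsilon$.

## 3.3 Proofs of the main results

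We begin with three lemmas. The first is the identity on which the method rests.

**Lemma 3.6.** *If $I_{u,s}$ is a probe for $\mathbb I(x_u=s)$ for every $s\in\mathcal X_u$, then the polynomial (3.1) is a probe for $\kappa_u$.*

*Proof.* Only one node jumps at a time. So for $s\ne s'$,
$$
[I_{u,s}\,\mathsf q\,I_{u,s'}]f(x)=\mathbb I(x_u=s)\,Q_u(x_{\mathrm{pa}(u)};s,s')\,f(x^{u,s'}).\tag{3.4}
$$
The operators $[I_{u,s}]$ are idempotent, so the $s$-th summand in (3.1) acts as the composition of the operators (3.4) along the walk. This composition changes only the coordinate $u$ and returns it to its initial value. In particular, the parents keep their configuration throughout. The summand is therefore multiplication by $\mathbb I(x_u=s)\,\kappa_u(x_{\mathrm{pa}(u)})$. It remains to sum over $s$. ∎

Call a probability measure $\mu$ *spread* if $\mu(x_U=c)\ge\zeta^{|U|}$ for all $U\subseteq\mathcal V$ and $c\in\mathcal X_U$. Averages of spread measures are spread. The following standard bound replaces a mixing assumption.

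**Lemma 3.7.** *If all intensities lie in $[\gamma,1]$ and all nodes have at most $m$ states, then $P_t(x,\cdot)$ is spread for every $x$ and every $t\ge1$.*

*Proof.* Give every pair $(w,s')$ an independent Poisson clock of rate 1, with marks uniform on $[0,1]$. At a ring, move $w$ to $s'$ if it is in another state and the mark is at most the current intensity of this jump. This constructs $X$.

Suppose that in $(t-1,t]$ the clocks of $w$ ring exactly once, that the ring belongs to $(w,c_w)$, and that its mark is at most $\gamma$. Then $X_w(t)=c_w$. These events have probability at least $\gamma e^{-m}$ and are independent over $w\in U$. ∎

From now until the proofs of the theorems, the network belongs to $\mathcal C(k,m,\gamma,r)$. We put $K=2km$.

**Lemma 3.8.** *For every word $W$ of length $\ell$ we have $\|[W]\mathbf 1\|_\infty\le K^\ell\ell!$.*

*Proof.* We show by induction that $[W]\mathbf 1$ is a sum of functions, each depending on at most $k\ell$ coordinates, whose norms add up to at most $K^\ell\ell!$.

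Multiplication by $\kappa_o$ adds at most $k$ coordinates and does not increase the norm. If $f$ depends only on $x_U$, then $Qf$ is a sum of $|U|$ functions, one for each $w\in U$. Each depends only on $x_{U\cup\mathrm{pa}(w)}$ and has norm at most $2m\|f\|_\infty$. So one more letter multiplies the total by at most $\max(1,2mk\ell)\le K(\ell+1)$. ∎

Next we analyse the reconstruction, first with an exact functional and then with an approximate one.

**Proposition 3.9.** *If $\mu$ is spread, then the reconstruction applied to $\Lambda_\mu$ returns the $r$-view exactly, up to relabelling. Each $I_{u,s}$ is a probe for $\mathbb I(x_u=s)$. Every number compared with $\Delta/2$ is either $0$ or at least $\Delta$.*

*Proof.* Suppose that the input of an expansion consists of correct probes for a $\gamma$-separated $v$. Write $\mu_c=\mu(x_{\mathrm{pa}(v)}=c)\ge\zeta^k$.

*Step 1* is Prony's method. We have $\alpha_j=\sum_c\mu_c\kappa_v(c)^j$, and the Cauchy–Binet formula gives
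$$
\det H_i=\sum_{\substack{S\subseteq\mathcal X_{\mathrm{pa}(v)}\\|S|=i}}\ \prod_{c\in S}\mu_c\prod_{\{c,c'\}\subseteq S}\big(\kappa_v(c)-\kappa_v(c')\big)^2 ,
$$
where the last product is over two-element subsets. This is at least $\Delta$ for $i\le|\mathcal X_{\mathrm{pa}(v)}|$ and zero otherwise. Hence $n=|\mathcal X_{\mathrm{pa}(v)}|$. The coefficients of $\prod_c(z-\kappa_v(c))$ solve the linear system in Step 1, and its solution is unique. Thus $z_i=\kappa_v(c_i)$ for an enumeration $c_1,\dots,c_n$ of the parent configurations.

*Step 2.* By Lagrange interpolation, $E_i$ is a probe for $\mathbb I(x_{\mathrm{pa}(v)}=c_i)$.

*Step 3.* For $i\ne j$, the number $\Lambda_\mu(E_i\mathsf qE_j)$ is the probability flow from $c_i$ to $c_j$ under $\mu$. It is at least $\gamma\zeta^k$ if the two configurations differ at exactly one node, and zero otherwise. So the graph distance is the Hamming distance.

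If $c_i$ and $c_j$ differ only at $u$, then $c_l$ is closer to $c_i$ than to $c_j$ exactly when $c_l(u)=c_i(u)$; compare Djoković (1973). The listed sets are therefore precisely the sets $\{l:c_l(u)=s\}$, for $u\in\mathrm{pa}(v)$ and $s\in\mathcal X_u$. Two distinct sets of this kind are disjoint exactly when they belong to the same $u$. Hence the parents and their states are found correctly, and $I_{u,s}$ is a probe for $\mathbb I(x_u=s)$. If $v$ has no parents, then $n=1$ and the list is empty.

*Steps 4 and 5.* The reported intensities are correct by (3.4), and the denominators are at least $\zeta^{k+1}$. By Lemma 3.6, $R_u$ is a probe for $\kappa_u$.

By induction, the nodes produced in round $j\le r$ correspond to the directed walks of length $j+1$ that end at a sensor. So we expand exactly the nodes of depth at most $r$, which are $\gamma$-separated, and we produce exactly the nodes of depth at most $r+1$.

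Finally, $\Lambda_\mu((I-I')^2)$ is the probability that two indicators differ. It is zero if they describe the same state of the same node, and at least $\zeta^2$ otherwise. So the merging is correct. ∎

**Proposition 3.10.** *There are $L\le C^r$ and $1\le A\le\gamma^{-C^r}$, depending only on $k,m,\gamma,r$, with the following property. Let $\mu$ be spread and $0<\tau\le1/A$. Suppose that*
$$
|\hat\Lambda(W)-\Lambda_\mu(W)|\le\tau
$$
*for all words of length at most $L$ that involve at most two sensors. Then the reconstruction applied to $\hat\Lambda$ is $A\tau$-accurate. It is enough to compute the roots in Step 1 to accuracy $\tau$.*

*Proof.* Let $\ell_j$ and $b_j\ge1$ bound the degrees and norms of the inputs of round $j$ in the exact run. We can take $\ell_0=b_0=1$ and
$$
\ell_{j+1}= m^2(D\ell_j+1),\qquad b_{j+1}= m\big(D(2b_j/\gamma)^D\big)^{m^2}.
$$
Hence all polynomials formed in the exact run have degree at most some $L\le C^r$ and norm at most $\gamma^{-C^r}$. They involve one sensor, or two in the merging.

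Choose $B$ larger than these norm bounds, than $1/\Delta$, and than $K^LL!+1$. Since $\gamma\le1/2$, we can take $B\le\gamma^{-C^r}$. Let $R$ be one of the exact polynomials, and let $\hat R$ have degree at most $L$ in the same letters. By Lemma 3.8,
$$
|\hat\Lambda(\hat R)-\Lambda_\mu(R)|\le B\,|\hat R-R|+B\tau .\tag{3.5}
$$

Consider one expansion whose inputs have errors at most $\delta$ in norm, where $\tau\le\delta\le B^{-C}$ for a sufficiently large $C$. The expansion uses a number of additions and multiplications of polynomials that is bounded in terms of $k$ and $m$. So the constants in the rest of this argument do not depend on $r$.

By submultiplicativity and (3.5), the errors in $\alpha_j$ and $\det H_i$ are at most $B^C\delta$. By Proposition 3.9, $n$ is then correct. Since $\det H_n\ge\Delta$, Cramer's rule gives $|\hat\chi-\chi|\le B^C\delta$ on $[-1,2]$.

For $0<t\le\gamma/4$, the values $\chi(z_i\pm t)$ have opposite signs and modulus at least $t(\gamma/2)^D$. Taking $t=B^C\delta$ with a larger $C$, we find a root of $\hat\chi$ in each of the $n$ disjoint intervals $(z_i-t,z_i+t)$. These are all its roots. The computed roots therefore have errors at most $B^C\delta$, keep their order, and are at least $\gamma/4$ apart.

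It follows that the polynomials $E_i$ have errors at most $B^C\delta$. By (3.5), the comparisons in Step 3 have the same outcomes as in the exact run. So the same sets and Euler circuits are used, and the degree bounds remain valid. The exact denominators in Step 4 are at least $\Delta$. Thus the reported numbers and the polynomials $I_{u,s}$, $R_u$ have errors at most $B^C\delta$. The same argument shows that merging is correct when its inputs have errors at most $B^{-C}$.

We start from $\delta=\tau$ and apply this to the $r+1$ rounds and to the merging. All smallness conditions hold, and the final errors are at most $A\tau$, if $A=B^{C(r+2)}$ with $C$ large enough. After enlarging $C$ once more, $A\le\gamma^{-C^r}$. ∎

The last auxiliary result bounds the discretization error. High-order differentiation at short times is also used in quantum learning; see for example Arad et al. (2026).

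**Lemma 3.11.** *If $4KLNh\le1$, then every word $W$ of length $\ell\le L$ satisfies*
$$
\|[W]_h\mathbf 1-[W]\mathbf 1\|_\infty\le2\,(2^{N+1}KL)^L\,(2KLNh)^N .
$$

*Proof.* We have $h^{-1}\varphi(P_h)=Q\,\psi(hQ)$, where
$$
\psi(z)=\frac{\varphi(e^z)}{z}=\Big(\int_0^1e^{sz}\,ds\Big)\sum_{j=1}^N\frac{(1-e^z)^{j-1}}{j}.
$$
Both $\psi(z)$ and $\rho(e^z)$ have the form $\int e^{sz}\nu(ds)$, for a signed measure $\nu$ on $[0,N]$ of total variation at most $2^N$. Both equal $1+O(z^N)$ near zero. So these measures have mass 1, and their moments of orders $1,\dots,N-1$ vanish.

Write $[W]=G_1\cdots G_\ell$, where each $G_i$ is $Q$ or some $\kappa_o$. Put $F(t_1,\dots,t_\ell)=G_1P_{t_1}\cdots G_\ell P_{t_\ell}\mathbf 1$. Then
$$
[W]_h\mathbf 1=\int F(hs_1,\dots,hs_\ell)\,\nu_1(ds_1)\cdots\nu_\ell(ds_\ell).
$$
By Lemma 3.8, the homogeneous part of degree $j$ in the power series of $F$ has norm at most
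$$
\frac{(t_1+\dots+t_\ell)^j}{j!}\,K^{\ell+j}(\ell+j)!\le(2K)^\ell\,\ell!\,(2KLNh)^j
$$
on the domain of integration. The part of degree 0 gives $[W]\mathbf 1$, and the parts of degrees $1,\dots,N-1$ integrate to zero. We sum the geometric series over $j\ge N$ and multiply by the total variation, which is at most $2^{N\ell}$. ∎

*Proof of Theorem 3.1.* Rescale time so that all intensities are at most 1. Choose $k,m,\gamma,r$ so that both networks belong to $\mathcal C(k,m,\gamma,r)$ and have all depths at most $r$.

Put $\mathbf Q=Q\oplus Q'$. The map $z\mapsto e^{hz}$ is injective on the spectrum of $\mathbf Q$, and neither it nor its derivative vanishes. By Hermite interpolation there are polynomials $\varphi,\rho$ with
$$
\varphi(e^{h\mathbf Q})=h\mathbf Q,\qquad\rho(e^{h\mathbf Q})=\mathrm{Id},\qquad\rho(0)=0 .
$$
Taking real parts, we may assume that their coefficients are real. Use them in place of (3.2). Then $[W]_h=[W]$ in both networks.

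By (3.3), $\mathbb E\,\Xi_W(t_*)=\Lambda_\mu(W)$, where $\mu$ is the law of $X(t_*)$. This law is spread by Lemma 3.7. The statistic $\Xi_W$ is the same function of the readings in both networks, so the two functionals coincide. By Proposition 3.9, the output of the reconstruction is isomorphic to each of the networks. ∎

*Proof of Theorem 3.2.* (a) We mark the objects that belong to $\theta$ with a prime, and take $\mu,\mu'$ to be the stationary laws. The interpolation argument above does not use separation. It gives $\Lambda_\mu=\Lambda'_{\mu'}$.

By Proposition 3.9, the operators $[R]$ include multiplication by the indicator of every configuration. They also include the irreducible matrix $Q$. Hence they form the full algebra of $2^d\times2^d$ matrices.

If $[R]'=0$, then $\mu([U][R][V]\mathbf 1)=\Lambda'_{\mu'}(URV)=0$ for all polynomials $U,V$, which forces $[R]=0$. So $[R]'\mapsto[R]$ is a well-defined homomorphism from a subalgebra of the $2^d\times 2^d$ matrices onto the full algebra. By dimension it is an automorphism of the full algebra. By the Skolem–Noether theorem it is conjugation by an invertible matrix.

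Say that $w$ is *matched* with $w'$ if this automorphism maps the two state indicators of $w'$ to those of $w$, in some order. Each node read by a sensor is matched with itself.

Suppose that $w$ is matched with $w'$. By Lemma 3.6, the diagonal matrices $\kappa_w$ and $\kappa'_{w'}$ correspond to each other. They therefore have the same entries with the same multiplicities. Using $\sigma_u=2x_u-1$, write
$$
\log\kappa_w=b+\sum_ub_u\sigma_u .
$$
Under the uniform law on $\mathcal X$, this variable has mean $b$ and characteristic function $e^{ibt}\prod_u\cos(b_ut)$. The characteristic function determines the multiset of nonzero $|b_u|$. Indeed, its first positive zero gives the largest one, and we can divide by that factor and continue.

By separation, $b_u\neq0$ exactly for $u\in\mathrm{pa}(w)$. Thus there is a bijection $u\mapsto u'$ from $\mathrm{pa}(w)$ to the nodes on which $\kappa'_{w'}$ depends which, after swapping some states, carries $\kappa_w$ to $\kappa'_{w'}$. Each state indicator of $u$ is a polynomial in $\kappa_w$. The same polynomial in $\kappa'_{w'}$ is a state indicator of $u'$. So $u$ is matched with $u'$.

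By induction on the depth, all nodes are matched. The matching is injective, and hence bijective. Put $E_x=\prod_wI_{w,x_w}$. After relabelling, this is a probe for the indicator of $x$ in both networks, and
$$
Q(x,y)=\frac{\Lambda_\mu(E_x\,\mathsf q\,E_y)}{\Lambda_\mu(E_x)}=Q'(x,y).
$$

(b) We use the following classical fact (Baum and Petrie, 1966; Cappé et al., 2005, Chapter 12). Consider a hidden Markov model with finite state and observation spaces, whose transition and emission probabilities are positive and continuous on a compact parameter set. Almost surely, $n^{-1}$ times the log-likelihood converges uniformly to a continuous function, whatever the initial distribution. The maximizers of the limit are the parameters with the true stationary law of the observations.

Our model satisfies these assumptions, since $P_h$ has positive entries. The penalty divided by $n$ tends to zero uniformly on $\mathcal K$. So every limit point of $\hat\beta_n$ maximizes the limit, and by (a) it is a relabelling of $\beta$. A relabelling only permutes the non-intercept coefficients and changes their signs. This gives the claim about thresholding. ∎

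*Proof of Theorem 3.3.* Take $L$ and $A$ from Proposition 3.10, and put
$$
\tau=\frac{\eta}{A},\qquad N=\Big\lceil\sqrt{\log(1/\eta)}\,\Big\rceil,\qquad h_0=\frac{e^{-N}}{8KLN\,A\,(4KL)^L}.
$$
For $C$ large enough we have $1/M\le h_0$. By passing to a subgrid we may assume that $h_0/2<h\le h_0$. Since $e^{-N^2}\le\eta$ and $2^{N+1}KL\le(4KL)^N$, the bound in Lemma 3.11 is at most $\tau/2$.

Define the random measure
$$
\mu=\frac1{n_T}\sum_{i=0}^{n_T-1}P_{t_*}(X(s_i),\cdot).
$$
By Lemma 3.7 it is spread for every trajectory.

Let $W$ have length at most $L$. Since $NLh\le1$, the variable $\Xi_W(s_i+t_*)$ is $\mathcal F_{s_{i+1}}$-measurable. It is bounded by $G=(2^{N+2}/h_0)^L$. By (3.3), $\hat\Lambda(W)-\mu([W]_h\mathbf 1)$ is an average of $n_T$ martingale differences bounded by $2G$. The Azuma–Hoeffding inequality and the bias bound give
$$
\mathbb P\big(|\hat\Lambda(W)-\Lambda_\mu(W)|>\tau\big)\le2\exp\Big(-\frac{n_T\tau^2}{32G^2}\Big).
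$$
There are at most $3^{L+1}p^2$ such words involving at most two sensors. So the hypothesis of Proposition 3.10 holds with probability at least $1-\varepsilon$, provided that
$$
n_T\ge\frac{32\,G^2A^2}{\eta^{2}}\log\frac{2\cdot3^{L+1}p^2}{\varepsilon}.
$$
We have $G\le\gamma^{-C^r}e^{C^rN}$, so this follows from the assumption on $T$. Proposition 3.10 is a deterministic statement, and it applies to the realized $\mu$. The output is therefore $\eta$-accurate.

Each $\Xi_W$ is a sum of at most $(N+1)^L$ products of at most $L$ readings. The reconstruction makes at most $pC^r$ expansions and $p^2C^r$ comparisons in the merging, on polynomials with at most $3^{L+1}$ coefficients. The roots are found by bisection with Sturm sequences, in $C\log(2/\tau)$ operations per expansion. After enlarging $C$, the total is at most $Mp^2T$. ∎

*Proof of Corollary 3.4.* Fix a node or sensor $v$ and configurations $c\ne c'$. Condition on all parameters except one factor of $\kappa_v(c)$. The product of the remaining factors is at least $a^{m^2}$. Hence
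$$
\mathbb P\big(|\kappa_v(c)-\kappa_v(c')|<\gamma\big)\le2\gamma\,a^{-m^2-1}.
$$
By the union bound, with probability at least $1-\varepsilon$ the network belongs to $\mathcal C(k,m,\gamma,r)$ for $\gamma=\varepsilon a^{m^2+1}/((d+p)D^2)$. Now apply Theorem 3.3. ∎

# 4 Lower bound on the observation time

We construct a cascade of levels in which each level affects the second moment of a signal at the level below, but not its mean. The order of the moments needed to see the top then doubles at each level. A regeneration argument turns this into a bound on the laws of whole trajectories.

## 4.1 The construction

All nodes have states $\pm1$. We say that a node $v$ has *drift* $b(x)$ if it flips with intensity $(1-x_vb(x))/2$. In that case $Qx_v=-x_v+b(x)$. The drift may depend on $x_v$.

Let $\ell=r-2$. For $j=1,\dots,\ell+1$, level $j$ consists of two nodes $\sigma_j,\omega_j$. The variable
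$$
g_j=\sigma_j+2\omega_j\in\{\pm1,\pm3\}
$$
determines both of their states. For $j\le\ell$, the drifts of $\sigma_j$ and $\omega_j$ are, respectively,
$$
\tfrac18+2\xi\,g_jg_{j+1}\qquad\text{and}\qquad\tfrac1{16}-\xi\,g_jg_{j+1},
$$
where $\xi>0$ is a small absolute constant. The parents of each of these nodes are its partner and the two nodes of level $j+1$.

The node $\omega_{\ell+1}$ has drift 0. The node $\sigma_{\ell+1}$ has drift 0 under the hypothesis $H_0$, and drift $(2+\omega_{\ell+1})/8$ under the hypothesis $H_1$. So the arrow $\omega_{\ell+1}\to\sigma_{\ell+1}$ is present only under $H_1$.

The only observed node is $z$. At the rings of a Poisson clock of rate $a\le1$, it is redrawn with mean $(g_1+4)/8$. The absolute constant $a$ is chosen after Lemma 4.2. The node $z$ has depth 1 and level $j$ has depth $j+1$, so all depths are at most $r$.

For $j\le\ell$, multiplying the two flip intensities gives
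$$
\kappa_{\sigma_j}=\text{const}-\xi\,g_{j+1}\Big(1+\frac{\omega_j}{4}\Big)+O(\xi^2),\qquad
\kappa_{\omega_j}=\text{const}+\xi\,g_{j+1}\Big(1+\frac{\sigma_j}{32}\Big)+O(\xi^2).
$$
In each formula the coefficient of $\xi$ takes eight distinct values. Fix $\xi\le1/216$ so small that both nodes are separated. All intensities in the levels then lie in $[1/4,3/4]$.

Further, $\kappa_z=a^2(1-(g_1+4)^2/64)/4$ is injective. Under $H_1$ so is $\kappa_{\sigma_{\ell+1}}=(1-(2+\omega_{\ell+1})^2/64)/4$. Thus both networks belong to $\mathcal C(3,2,\gamma_0,r)$, for an absolute constant $\gamma_0>0$.

Below, $Q$, $P_t$ and the stationary law $\pi$ refer to the levels without $z$. We write $\Pi f=\pi(f)\mathbf 1$.

## 4.2 Proof of the lower bound

**Lemma 4.1.** *Let $n<2^\ell$, and let $f_1,\dots,f_n$ be affine functions of $g_1$. Let each of $U_1,\dots,U_{n-1}$ be a fixed linear combination of $\Pi$ and operators $P_t$. Then $\pi(f_1U_1f_2\cdots U_{n-1}f_n)$ has the same value under $H_0$ and $H_1$.*

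*Proof.* For functions of level $j\le\ell$ use the basis
$$
e_0=1,\qquad e_1=g_j,\qquad e_2=\sigma_j\omega_j,\qquad e_3=\sigma_j.
$$
Since $g_j^2=5+4e_2$, multiplication by $g_j$ raises the index by at most one. Using $g_j(2\omega_j-\sigma_j)=3$, we compute
$$
Qe_1=-e_1+\tfrac14,\qquad Qe_2=-2e_2+\tfrac1{16}e_1+3\xi\,g_{j+1}e_0,\qquad Qe_3=-e_3+\tfrac18+2\xi\,g_{j+1}e_1 .
$$
So a factor $g_{j+1}$ appears only when the index at level $j$ drops by two.

Give the product $\prod_{j\le\ell}e_{i_j}(\sigma_j,\omega_j)$ the weight $\sum_j2^{j-1}i_j$. Let $\mathcal P_n$ be the span of the products of weight at most $n$. Clearly $g_1\mathcal P_n\subseteq\mathcal P_{n+1}$.

The generator acts on such a product one level at a time. If $n<2^\ell$, then $i_\ell\le1$, so $g_{\ell+1}$ does not appear. At a level $j<\ell$, a term containing $g_{j+1}$ loses weight $2^j$ at level $j$ and gains at most $2^j$ at level $j+1$.

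Hence, for $n<2^\ell$, the space $\mathcal P_n$ is invariant under $Q$, and the restriction of $Q$ to it does not depend on the hypothesis. The same follows for $P_t$ and for $\Pi=\lim_{t\to\infty}P_t$. Evaluating the expression from right to left proves the lemma. ∎

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, under both hypotheses, $P_t(x,y)\ge\pi(y)/2$ for all $x,y$ and all $t\ge C_0\ell$.*

*Proof.* Couple two copies of the process. At a node where they agree, let them flip together with the largest possible intensity. At other nodes let them flip independently. Let $\delta_v(t)$ be the probability of disagreement at $v$.

A disagreement disappears with intensity at least $1/2$. It appears only if a parent disagrees. The intensity is then at most $18\xi$ at levels $j\le\ell$, and at most $1/8$ at $\sigma_{\ell+1}$. Since $3\cdot18\xi\le1/4$, we get
$$
\delta_v'\le-\tfrac12\delta_v+\tfrac14\max_u\delta_u .
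$$
By Gronwall's inequality, $\delta_v(t)\le e^{-t/4}$. Hence $|P_t(x,y)-\pi(y)|\le(2\ell+2)e^{-t/4}$. By Lemma 3.7, $\pi(y)\ge(4e^2)^{-(2\ell+2)}$, and the claim follows. ∎

The levels do not depend on $a$, so we may now set $a=1/(4C_0)$.

*Proof of Theorem 3.5.* Start the levels from $\pi$ and put $z(0)=1$. Let $t_1<t_2<\dots$ be the rings of the clock of $z$, and let $Z_i$ be the value drawn at $t_i$. These variables determine the observed trajectory.

We use the splitting technique of Nummelin (1978). Toss an independent fair coin for each gap $(t_i,t_{i+1})$. Call the gap *long* if its length is at least $C_0\ell$, and call it a *cut* if it is long and its coin shows heads. Gaps are cuts independently, each with probability $e^{-\ell/4}/2$.

For a long gap of length $t$, the matrix $2P_t-\Pi$ is stochastic by Lemma 4.2. Given the gaps and coins, we can therefore generate the levels at the times $t_i$ by using

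- $\Pi$ across cuts;
- $2P_t-\Pi$ across the other long gaps;
- $P_t$ across short gaps.

Averaging over the coins restores the correct law.

The cuts divide the values $Z_i$ with $t_i\le T$ into conditionally independent runs. The probability of given values in a run of length $n$ has the form considered in Lemma 4.1. Let $\Omega$ be the event that all runs are shorter than $2^\ell$. It depends only on the clock and the coins. On $\Omega$, the conditional laws of the data under the two hypotheses coincide. So the total variation distance between the two laws of the data is at most $1-\mathbb P(\Omega)$.

To bound $\mathbb P(\Omega)$, divide the gaps into consecutive groups of $2^{\ell-1}$. A run of length at least $2^\ell$ contains a whole group without a cut. A given group has no cut with probability at most
$$
\exp\big(-\tfrac14\,2^\ell e^{-\ell/4}\big)\le\exp\big(-\tfrac14(3/2)^\ell\big)=:\varepsilon_0 .
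$$
Since $\ell\ge3$, we have $\varepsilon_0\le1/2$.

Put $n=\lfloor2T\rfloor$. The event $\Omega$ occurs if $t_{n+1}>T$ and each of the first $n$ groups contains a cut. The first event has probability at least $1/2$ by Markov's inequality. Both events are increasing in the independent waiting times and coins. Harris's inequality gives
$$
\mathbb P(\Omega)\ge\tfrac12(1-\varepsilon_0)^{n}\ge\tfrac12e^{-4\varepsilon_0T}.
$$
Under a uniform prior, every test between $H_0$ and $H_1$ therefore errs with probability at least $\frac14e^{-4\varepsilon_0T}$.

Now take $p$ independent copies of the cascade, each with its own sensor and its own independently chosen hypothesis. The graph determines all $p$ hypotheses. The posterior is a product, so the probability of finding all of them is at most
$$
\big(1-\tfrac14e^{-4\varepsilon_0T}\big)^p\le\exp\big(-\tfrac p4e^{-4\varepsilon_0T}\big).
$$
If this is at least $1-\varepsilon$, then $\frac p4e^{-4\varepsilon_0T}\le-\log(1-\varepsilon)\le2\varepsilon$. Hence $T\ge(4\varepsilon_0)^{-1}\log(p/(8\varepsilon))$, as claimed. ∎

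# 5 Conclusions and discussion

In a separated CTBN, all ancestors of the sensors can be recovered, including hidden common parents and hidden cycles. The proof relies on the assumption that nodes jump one at a time: a short closed sequence of jumps of one node measures a fixed configuration of its parents. The observation time is logarithmic in the number of sensors and, in the worst case, doubly exponential in the depth.

The results have several limitations.

- The constants in Theorem 3.3 are very large, and we have not tested the estimator numerically. The bases $3/2$ and $C$ in the two bounds do not match.
- Theorem 3.2 concerns the global minimizer of the penalized likelihood for fixed $d$. It does not show that a gradient algorithm reaches this minimizer.
- Separation cannot be dropped, by Example 2.2, but we do not claim that it is necessary for each individual network. It excludes, for instance, nodes with exchangeable parents.
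- The cascade in Section 4 relies on exact cancellations. We do not know whether randomly perturbed networks can be learned with a smaller dependence on the depth.
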